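# Bandits with covariates when few arms are ever optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smoothness and margin conditions, the known regret bounds for the $K$-armed bandit with covariates grow like a power of $K$. We ask how much of this price is due to arms that are never optimal. Suppose that an unknown set of $s$ arms contains an optimal arm for every value of the covariate. We determine the minimax regret, up to logarithmic factors, for all $2\le s\le K\le n$, where $n$ is the horizon. It combines the regret of an $s$-armed problem with a search cost governed by a new exponent. One policy attains it without knowing $s$ or, in dimension at least two, the margin parameter. For fixed $s$, the extra arms cost only a constant factor until $K$ reaches an explicit power of $n$. They then cost exactly a fractional power of $\log n$, until a second threshold beyond which their cost is polynomial.

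## 1. Introduction

In the bandit problem of Robbins [16], an operator repeatedly pulls one of $K$ arms and sees only the reward of that arm. Woodroofe [18] let the rewards depend on a covariate observed before each pull, and Yang and Zhu [19] made this dependence nonparametric. Rates for two arms were obtained by Rigollet and Zeevi [15]. For $K$ arms with $\beta$-Hölder mean rewards on $[0,1]^d$ and margin parameter $\alpha$, Perchet and Rigollet [12, Theorem 5.1] showed that their Adaptively Binned Successive Elimination (ABSE) policy has regret at most
$$
Cn\Big(\frac{K\log K}{n}\Big)^{\zeta},\qquad \zeta=\frac{\beta(1+\alpha)}{2\beta+d}. \tag{1.1}
$$
They observed that, for two arms, this is also the rate when all rewards are revealed. Partial information then has no price.

When $K$ is large, most arms may be optimal nowhere. A catalogue can hold thousands of items while a handful suffice to serve every customer. ABSE is not designed to notice this, because it passes information only from a bin to its descendants. An arm that has been useless in a thousand bins is tried afresh in the next one. This suggests our question: *what does an arm cost if it is never optimal, and how many such arms can be added before partial information acquires a price?*

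The answer is not immediate. An arm that is never optimal may be nearly optimal everywhere. Moreover, at the resolution needed to improve on (1.1), a bin receives too few covariates to test all the arms.

Let $s$ be the number of arms that the oracle needs, and define
$$
\rho_n(s)=\min\Big\{\Big(\frac Kn\Big)^{\zeta},\ \max\Big[\Big(\frac sn\Big)^{\zeta},\ s\Big(\frac K{sn}\Big)^{\xi}\Big]\Big\},
\qquad \xi=\frac{\beta+d}{2\beta+2d-\alpha\beta}. \tag{1.2}
$$
For $0<\alpha\beta\le1$ and $2\le s\le K\le n$, we prove that the minimax regret is $n\rho_n(s)$ up to logarithmic factors. The upper bounds come from three procedures.

1. *Screen and Challenge* (SC) improves a given decision rule. It tests each candidate arm on a randomly thinned tree of bins, and tries only the most promising one everywhere.
2. *Repeated Screen and Challenge* (RSC) iterates this routine. For fixed $s$ and moderate $K$, it is optimal up to a constant.
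3. *Adaptive Screen and Challenge* (ASC) is given neither $s$ nor $\alpha$. It satisfies an oracle inequality, so it also benefits when $s$ arms are only approximately sufficient.

For fixed $s\ge2$ and $K=\lfloor n^\kappa\rfloor$ with $0<\kappa\le 1$, the order of the minimax regret is
$$
\begin{cases}
n^{1-\zeta}, & \kappa<\kappa_1:=1-2\zeta,\\
n^{1-\zeta}(\log n)^{\zeta}, & \kappa_1<\kappa<\kappa_2:=1-\zeta/\xi,\\
n(K/n)^{\xi}\ \text{ up to logarithmic factors}, & \kappa\ge\kappa_2 .
\end{cases} \tag{1.3}
$$
The first two lines are exact up to constants. For example, if $\alpha=\beta=1$ and $d=3$, then $\kappa_1=1/5$ and $\kappa_2=3/10$. With $K=n^{0.3}$ arms, the regret exponent is $0.6$, whereas (1.1) gives $0.72$. The lower bound in the middle regime uses a feature of the margin condition of [12]: it allows arms to tie on most of the space.

Other work on this model treats higher smoothness [6], unknown smoothness [5] and intrinsic dimension [13]. Zooming bounds [17] count nearly optimal pairs of arms and bins, so they gain nothing from arms that are never optimal but always close.

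The closest results we know concern a sequence of static bandit tasks whose optimal arms lie in a small set. Azizi et al. [3] and Khodak et al. [8] obtain bounds whose leading term, as the number of tasks grows, depends polynomially on $s$ rather than on $K$. Those bounds involve neither smoothness nor a margin exponent. Context-lumpable bandits [10] make the different assumption that many contexts share their entire reward vector. To our knowledge, (1.2) and (1.3) are new.

Several ingredients are borrowed. The bursting of bins is from [12]. Greedy selection of arms appears in [3], and greedy selection among about $K/s$ random candidates is from [11]. Keeping one incumbent against successive challengers is familiar from streaming bandits [1]. Our thinned trees are related to the estimators of Knuth [9] and of Rhee and Glynn [14], and heavy bins are a Calderón–Zygmund decomposition. The lower bounds use bumps as in [2, 15] and a sparse mixture as in [7].

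## 2. Bandit with covariates and few optimal arms

### 2.1. Machine and game

A machine is an i.i.d. sequence $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$. The covariate $X_t$ lies in $\mathcal X=[0,1]^d$, and its law $P_X$ has a density between $\underline c>0$ and $\bar c$. Rewards lie in $[0,1]$, and $\mathbb E[Y_t^{(i)}\mid X_t]=f^{(i)}(X_t)$. Put $f^\star=\max_i f^{(i)}$ and $\Delta_i=f^\star-f^{(i)}$.

A policy chooses a function $\pi_t:\mathcal X\to\{1,\dots,K\}$ using past observations and its own randomness. It then observes $X_t$ and the reward of arm $\pi_t(X_t)$. Its regret is
$$
R_n(\pi)=\mathbb E\sum_{t=1}^n\Delta_{\pi_t(X_t)}(X_t).
$$
We assume $2\le K\le n$. Our policies execute a finite program and then follow a fixed rule. Since each term of the regret is nonnegative, the analysis may let the program finish even if it runs past time $n$.

### 2.2. Smoothness, margin and sparsity

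**Smoothness condition.** For some $\beta\in(0,1]$ and $L>0$, every arm satisfies $|f^{(i)}(x)-f^{(i)}(x')|\le L\|x-x'\|^\beta$.

**Margin condition.** For all $\delta>0$,
$$
P_X\{0<\Delta_i(X)\le\delta\text{ for some }i\}\le C_0\delta^\alpha .
$$

This is the condition of [12], with $C_0$ enlarged to cover all $\delta$. We assume $0<\alpha\beta\le1$ throughout. For two arms, this is the range in which the oracle can depend on the covariate [15, Proposition 2.1].

Let $\mathcal M^K$ be the class of these machines. The loss incurred by keeping only $s$ arms is
$$
A_s=\min_{|S|=s}\int\min_{i\in S}\Delta_i\,dP_X .
$$
Let $\mathcal M^K_s$ be the subclass on which $A_s=0$, and let $\mathcal R(n,K,s)=\inf_\pi\sup_{\mathcal M_s^K}R_n(\pi)$.

Unless stated otherwise, positive constants $c,C$ depend only on $d,\alpha,\beta,L,C_0,\underline c,\bar c$. In the upper bounds we may assume that $n$ exceeds such a constant.

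With $\gamma=d/\beta$, we have $\zeta=\frac{1+\alpha}{2+\gamma}$ and $\xi=\frac{1+\gamma}{2+2\gamma-\alpha}$. Since $\alpha\le\gamma$, these satisfy $\max(\zeta,1/2)\le\xi<1$. Hence, for $x\ge1$,
$$
\rho_T(s)\le\rho_T(xs)\le x^\xi\rho_T(s),\qquad \rho_{T/x}(s)\le x^\xi\rho_T(s). \tag{2.1}
$$

### 2.3. Rules and bins

A *bin of level $k$* is a dyadic cube $B$ of volume $|B|=2^{-kd}$. Put
$$
w_k=2^{-k\beta},\qquad \varepsilon_k=c_0w_k,\qquad c_0=\max(1,4Ld^{\beta/2}),
$$
and write $\varepsilon_B=\varepsilon_k$. Each $\Delta_i$ varies by at most $\varepsilon_B/2$ on $B$.

A *rule* is a map $\varphi:\mathcal X\to\{1,\dots,K\}$. Its gap is $\Delta_\varphi(x)=\Delta_{\varphi(x)}(x)$, and its *risk* is $\mathcal E=\int\Delta_\varphi\,dP_X$. The same integral over $B$ is denoted by $\mathcal E_B$. A bar denotes the $P_X$-average on a bin. The advantage of arm $i$ over $\varphi$ on $B$ is
$$
\mu_B=\bar\Delta_\varphi(B)-\bar\Delta_i(B),
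$$
and $\mu_B^-=\max(-\mu_B,0)$.

**Lemma 2.1.** *For every rule, arm $i$ and level $k$,*
$$
\sum_{B\text{ of level }k}P_X(B)\,\bar\Delta_i(B)\,e^{-\mu_B^-/\varepsilon_k}\le2\mathcal E+Cw_k^{1+\alpha}.
$$

*Proof.* Bins with $\bar\Delta_i(B)\le2\bar\Delta_\varphi(B)$ contribute at most $2\mathcal E$. On the other bins, $\mu_B^-\ge\Delta_i(x)/2-\varepsilon_k/4$ for all $x\in B$. By the margin condition, they contribute at most
$$
e^{1/4}\int\Delta_ie^{-\Delta_i/(2\varepsilon_k)}dP_X\le e^{1/4}C_0\sum_{j\ge1}(j\varepsilon_k)^{1+\alpha}e^{-(j-1)/2}. \qquad\square
$$

Call $B$ *heavy* if $\bar\Delta_\varphi(B)\ge4\varepsilon_B$. The root $\mathcal X$ is not heavy. No proper ancestor of a maximal heavy bin is heavy, so
$$
\mathcal E_B\le C|B|\varepsilon_B\quad\text{for every maximal heavy bin and each of its ancestors.} \tag{2.2}
$$
Arm $i$ *fits* $B$ if $\Delta_i(x)\le\varepsilon_B/2$ for some $x\in B$. In that case $\bar\Delta_i(B')\le\varepsilon_{B'}$ for every bin $B'\supseteq B$. Let $a_i(\ell)$ be the sum of $\mathcal E_B$ over the maximal heavy bins of level at most $\ell$ that arm $i$ fits. This is the part of the risk that arm $i$ could repair. It is nondecreasing in $\ell$.

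A bin is *separated* if no arm has $\varepsilon_B<\bar\Delta_i(B)\le6\varepsilon_B$. On such a bin, an arm is *good* if $\bar\Delta_i(B)\le\varepsilon_B$, and *bad* otherwise. A rule is *$\ell$-regular* if, on each separated bin of level $\ell$, it uses only good arms or only bad arms. In particular, a rule that is constant on the bins of level $\ell$ is $\ell$-regular.

**Lemma 2.2.** *If $\varphi$ is $\ell$-regular and $S$ attains the minimum defining $A_s$, then*
$$
\mathcal E\le\sum_{i\in S}a_i(\ell)+C(A_s+w_\ell^{1+\alpha}).
$$

*Proof.* Consider the maximal heavy bins of level at most $\ell$. Those fitted by an arm of $S$ are accounted for by the sum. On each of the others, $\min_{i\in S}\Delta_i>\varepsilon_B/2$. By (2.2), they contribute at most $CA_s$ in total.

The rest of $\mathcal X$ consists of bins of level $\ell$ that are not heavy. If such a bin is not separated, some arm has $0<\Delta_i\le7\varepsilon_\ell$ throughout it. These bins therefore contribute at most $4\varepsilon_\ell C_0(7\varepsilon_\ell)^\alpha$. On a separated one, $\varphi$ uses only good arms, since using only bad arms would make the bin heavy. There $\Delta_\varphi\le2\varepsilon_\ell$, so these bins contribute at most $C_0(2\varepsilon_\ell)^{1+\alpha}$. $\square$

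## 3. Screen and Challenge

Put $\Lambda=\lceil100\log n\rceil$. The SC routine receives a rule $\varphi$, a list of $J\le n$ candidate arms, and three parameters:

- a depth $\ell$ with $2^{\ell(2\beta+d)}\le2n$;
- a confidence $u\in[3,\Lambda]$;
- a precision $g\in[n^{-2},1]$.

For $0\le k\le\ell$, define
$$
\lambda_k=\frac{\Lambda w_k}{g}+\frac{e^{-u}2^{k-\ell}w_\ell^2}{g^2},\qquad p_k=\min(1,\lambda_k2^{-kd}).
$$
The number $p_k$ is the fraction of bins of level $k$ that are sampled. We have $p_0=1$ and $2^{-d-1}p_k\le p_{k+1}\le p_k$. Let $\ell_1$ be the last level with $p_k=1$.

Put $u_k=\Lambda+3(\ell-k)$ for $k\le\ell_1$, and $u_k=u+3(\ell-k)$ for $k>\ell_1$. Then $u_k\le C\Lambda$, and
$$
\sum_{k\le\ell}e^{-u_k}8^{\ell-k}\le2e^{-u}. \tag{3.1}
$$
We will also use
$$
2^{kd}p_k\le2\Lambda\min(2^{kd},w_k/g)\ \text{ if }u=\Lambda,
\qquad
w_k^{\alpha-1}\min(2^{kd},w_k/g)\le g^{1-1/\xi}. \tag{3.2}
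$$
The first inequality follows from $e^{-\Lambda}\le g$. For the second, $\min(w^{\alpha-1-\gamma},w^\alpha/g)$ is largest when $w^{1+\gamma}=g$.

**Duels.** A *duel* of arm $i$ on a bin $B$ of level $k$ uses $m_k=\lceil8u_k/\varepsilon_k^2\rceil$ visits of the covariate to $B$. At each visit we toss a fair coin. On heads, we pull $i$ and let $D_t$ be twice the reward. On tails, we pull $\varphi(X_t)$ and let $D_t$ be minus twice the reward.

Given $X_t$ and the past, $D_t$ has mean $\Delta_\varphi(X_t)-\Delta_i(X_t)$. The average $Z$ of these values has mean $\mu_B$ and variance at most $\varepsilon_k^2$. Hoeffding's inequality gives
$$
\mathbb P\{\pm(Z-\mu_B)\ge x\varepsilon_k\}\le e^{-u_kx^2},\qquad x\ge0. \tag{3.3}
$$
The duel is *won* if $Z\ge2\varepsilon_k$, and *lost* if $Z<-2\varepsilon_k$. It is *accurate* if $|Z-\mu_B|\le\varepsilon_k$.

**Challenges.** A *challenge* by arm $i$ starts with a duel on $\mathcal X$. If a duel at a level $k<\ell$ is neither won nor lost, its bin is *burst*, and a duel is played on each child. At the end, $\varphi$ is replaced by $i$ on the bins that were won. The duels at levels $k\le\ell_1$ form the *top part*.

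**Thinned continuations.** A *thinned continuation* extends a given top part with fresh duels, without changing $\varphi$. Each child of a burst bin, at a level $k>\ell_1$, is kept independently with probability $p_k/p_{k-1}$ and is otherwise ignored. When such a bin $B$ is won with statistic $Z$, we play a second duel there, with statistic $Z'$, and set
$$
V_B=\frac{|B|\varepsilon_k}{p_k}\,\frac{Z'}{Z}.
$$
All other $V_B$ are zero. The *value* of the continuation is $\sum_BV_B$. Because of the second duel, a false win in a region of ties contributes zero on average.

> **Policy 1. Screen and Challenge (SC)**
>
> 1. Play the top part of a challenge for each candidate.
> 2. For each candidate $i$, play $\Lambda$ independent thinned continuations. Its *score* $\hat W_i$ is the median of their values, plus the sum of $|B|\varepsilon_B$ over the bins it won in step 1.
> 3. Complete, with fresh duels, the challenge of a candidate with the highest score, and update $\varphi$.

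Within each step, levels are processed in order. Duels on the same bin are queued, and different bins run in parallel. When $X_t$ falls in a bin with no pending duel, we pull $\varphi(X_t)$. Distinct duels use distinct observations, so each statistic is an independent draw from the law determined by its arm and bin.

Consider the completed challenge of candidate $i$, and let $\Sigma_i$ be the sum of $|B|\varepsilon_B$ over the bins won in accurate duels. Conditionally on the top part, let $W_i$ be the expectation of $\Sigma_i$, and let $G_i$ be the expected decrease of the risk. Put
$$
\eta=g+e^{-u}(\mathcal E+w_\ell^{1+\alpha}).
$$

**Proposition 3.1.** (i) *With probability at least $1-n^{-10}$, every candidate satisfies*
$$
W_i\ge c\,a_i(\ell),\qquad G_i\ge\underline c\,W_i-C\eta,\qquad \tfrac14W_i-C\eta\le\hat W_i\le2W_i+C\eta. \tag{3.4}
$$
(ii) *Let $u=\Lambda$, so that $\eta\le3g$. With probability at least $1-2n^{-10}$, (3.4) holds, all duels are accurate, and step 3 decreases the risk by at least $c\Lambda g$ whenever the highest score is at least $\Lambda g$.*

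*Proof.* There are at most $Cn^2\Lambda$ duels. By (3.3), all those with $u_k\ge\Lambda$ are accurate, except with probability $n^{-90}$. Fix a candidate, drop its index from $W,G,\Sigma$, and condition on a top part whose duels are accurate.

*First part: the lower bound on $W$.* Let $B$ be a bin counted in $a_i(\ell)$. By (3.1), with probability at least $1/2$, all duels played on the path from $\mathcal X$ to $B$ are accurate. On this event none of them is lost, since $\mu_{B'}\ge-\varepsilon_{B'}$ for $B'\supseteq B$. If $B$ is reached then it is won, since $\mu_B\ge3\varepsilon_B$. Thus $B$ lies in an accurately won bin to which (2.2) applies.

The maximal heavy bins are disjoint. Hence the sum of $\mathcal E_B$ over the bins $B$ for which this event occurs is at most $C\Sigma$. Taking expectations gives $W\ge c\,a_i(\ell)$.

*Second part: inaccurate wins.* Let $q_B$ be the probability that a duel on $B$ is both won and inaccurate. If $\mu_B\ge0$, then $q_B\le2e^{-u_k}$ and $\mu_B\le\bar\Delta_\varphi(B)$. If $\mu_B<0$, then $q_B\le e^{-u_k}e^{-\mu_B^-/\varepsilon_k}$ by (3.3), and $|\mu_B|\le\bar\Delta_i(B)$. Since $w_k^{1+\alpha}\le4^{\ell-k}w_\ell^{1+\alpha}$, Lemma 2.1 and (3.1) yield
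$$
\sum_BP_X(B)\,|\mu_B|\,q_B\le C\eta. \tag{3.5}
$$
The risk decreases by the sum of $P_X(B)\mu_B$ over the bins won. An accurate win has $\mu_B\ge\varepsilon_B$. Therefore $G\ge\underline c\,W-C\eta$.

*Third part: the score.* For $B$ of level $k>\ell_1$, let $r_B$ be the probability that the unthinned challenge reaches $B$. Then
$$
\mathbb EV_B=|B|\varepsilon_k\,r_B\,\mathbb E[\mu_B/Z;\ \text{won}].
$$
On an accurate win, $\mu_B/Z\in[1/2,3/2]$. On any win, $\varepsilon_k|\mu_B|/Z\le|\mu_B|/2$. By (3.5), the value of a continuation plus the contribution of step 1 therefore has mean in $[W/2-C\eta,\ 3W/2+C\eta]$. For the same reason, $\sum_B|\mathbb EV_B|\le C(W+\eta)$.

We next bound the variance. On any win, $|\mu_B|/Z\le1+|Z-\mu_B|/(2\varepsilon_k)$. Integrating (3.3) gives
$$
\mathbb E\Big[\frac{\mu_B^2+\varepsilon_k^2}{Z^2};\ \text{won}\Big]\le\frac52\,\mathbb P(\text{won and accurate})+Ce^{-u_k}. \tag{3.6}
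$$
Now $|B|/p_k=1/\lambda_k$. The first term of $\lambda_k$ controls the accurate wins, and its second term, with (3.1), controls the others:
$$
\sum_B\mathbb EV_B^2\le CgW+C\sum_k\frac{e^{-u_k}w_k^2}{\lambda_k}\le C(gW+g^2).
$$

Subtrees rooted at level $\ell_1+1$ are independent, so it remains to bound the cross moments within a subtree. If $B\ne B'$ are nested, then $V_BV_{B'}=0$. Otherwise, let $B''$ be their smallest common ancestor, at level $k>\ell_1$. Given that $B''$ is reached and burst in the continuation, $V_B$ and $V_{B'}$ are independent. By (3.6), the conditional mean of $V_{B'}$ is at most $C|B'|\varepsilon_{B'}/p_k$ in absolute value. Hence
$$
|\mathbb EV_BV_{B'}|\le C\,|\mathbb EV_B|\,|B'|\varepsilon_{B'}/p_k.
$$
The sum of $|B'|\varepsilon_{B'}/p_k$ over $B'\subset B''$ is at most $C\varepsilon_k/\lambda_k\le Cg/\Lambda$. Each $B$ has at most $\Lambda$ ancestors. The variance of the value is thus at most $Cg(W+\eta)$.

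By Chebyshev's inequality, each value is within $W/4+C\eta$ of its mean with probability at least $3/4$. The median is within that distance except with probability $e^{-\Lambda/8}$. A union bound over the candidates proves (i).

*Fourth part: the realized gain.* Let $u=\Lambda$. By (3.4), a score of at least $\Lambda g$ implies $W\ge\Lambda g/3$. Given steps 1 and 2, $\Sigma$ is a nonnegative constant plus a sum of independent variables, one for each bin of level $\ell_1+1$. Each lies between $0$ and $2^{-(\ell_1+1)d}\varepsilon_{\ell_1+1}\le c_0g/\Lambda$. Chernoff's bound gives $\Sigma\ge W/2$, except with probability $e^{-c\Lambda^2}$. When all duels are accurate, the risk decreases by at least $\underline c\,\Sigma$. $\square$

Let $N$ be the duration of the routine. Let $F$ be the sum of $\Delta_i(X_t)$ over all rounds spent in duels, where $i$ is the arm being tested in that round. By Wald's identity, the expected regret of the routine is at most $\mathcal E\,\mathbb EN+\mathbb EF$.

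**Proposition 3.2.** *For any $\theta\in[1,\Lambda]$, put*
$$
\tau_k=2^{kd}w_k^{-2}\Big[\frac\Lambda\theta(u+\ell-k)+e^\theta\Lambda^2Jp_k\Big].
$$
*Then $\mathbb EN\le C\sum_{k\le\ell}\tau_k$ and $\mathbb EF\le C\sum_{k\le\ell}\tau_k(\mathcal E+w_k^{1+\alpha})$.*

*Proof.* Draw the thinning coins in advance. On a bin of level $k$, the queue has length at most $J$ in step 1 and at most one in step 3. In step 2, its length is at most twice a binomial variable of mean $J\Lambda p_k$, determined by these coins. We have $m_k+k\le Cu_kw_k^{-2}$, so the two parts of Lemma A.1 give the bound on $\mathbb EN$.

For $F$, duels on the root contribute at most $Jm_0\le C\tau_0$. Any other duel takes place only if the corresponding duel on the parent bin $B'$ was not lost. By (3.3), this has probability at most $\exp(3-\mu_{B'}^-/\varepsilon_{B'})$. Suppose that we allow one duel on each bin of level $k$, for an arm chosen before the parent duels. By Lemma 2.1 at level $k-1$, their expected contribution to $F$ is at most
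$$
Cm_k2^{kd}(\mathcal E+w_k^{1+\alpha}).
$$
In steps 1 and 2, the expected number of duels allowed on a bin is at most $2J\Lambda p_k$. In step 3, at levels beyond $\ell_1+1$, there is one, and the arm is chosen before the parent duels. At level $\ell_1+1$ of step 3, we sum over all $J$ candidates, which is affordable because $p_{\ell_1+1}\ge2^{-d-1}$. Adding these contributions proves the claim. $\square$

## 4. Repeated Screen and Challenge

In this section $s$ is fixed, and constants may also depend on $s$ and $\kappa$. The RSC policy $\bar\pi$ has parameters $u$ and $q\in(0,1)$.

> **Policy 2. Repeated Screen and Challenge (RSC)**
>
> Start with $\varphi\equiv1$. Put $r_j=(1-q)^j$ and $r_*=(u/n)^\zeta$.
>
> For $j=0,1,\dots$, as long as $r_j\ge r_*$, run SC on all $K$ arms with confidence $u$ and precision $g=r_j$. Use the largest depth $\ell$ such that $w_\ell^{1+\alpha}\ge r_j$.
>
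> Then follow $\varphi$.

**Theorem 4.1.** *Let $K\le n^\kappa$. There are constants $q$ and $u^\circ$ such that the following hold on $\mathcal M^K_s$.*

(i) *If $\kappa<\kappa_1$ and $u=u^\circ$, then $R_n(\bar\pi)\le Cn^{1-\zeta}$.*

(ii) *If $\kappa<\kappa_2$ and $u=\Lambda$, then $R_n(\bar\pi)\le Cn^{1-\zeta}(\log n)^\zeta$.*

In case (i), an operator facing polynomially many arms does as well, up to a constant, as one facing two. Section 6 shows that the logarithm in (ii) is necessary as soon as $\kappa>\max(0,\kappa_1)$.

*Proof. First part: the risk.* Let $\mathcal E_j$ be the risk before call $j$. The depths are nondecreasing, so the rule entering a call of depth $\ell$ is $\ell$-regular. Also $w_\ell^{1+\alpha}\le4r_j$. By Lemma 2.2, some arm has $a_i(\ell)\ge(\mathcal E_j-Cr_j)/s$.

The selected arm has at least the score of this arm. On the event (3.4), its expected gain is therefore at least $c\,a_i(\ell)-C\eta$. Thus
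$$
\mathbb E\mathcal E_{j+1}\le(1-c/s+Ce^{-u})\,\mathbb E\mathcal E_j+Cr_j+n^{-10}.
$$
Choose $q$ and $u^\circ\ge3$ so that the first coefficient is at most $1-2q$ whenever $u\ge u^\circ$. Induction gives $\mathbb E\mathcal E_j\le Cr_j$. In particular, following the final rule costs at most $Cnr_*$.

*Second part: the calls.* Apply Proposition 3.2 with $\theta=\nu\log n$, for a small constant $\nu>0$. Since $\mathbb E\mathcal E_j\le Cw_k^{1+\alpha}$ for $k\le\ell$, call $j$ has expected regret at most
$$
C\sum_{k\le\ell}\tau_kw_k^{1+\alpha}\le Cu\,r_j^{1-1/\zeta}+Cn^\nu\Lambda^3K\max_{k\le\ell}2^{kd}p_kw_k^{\alpha-1}.
$$
The first terms sum over $j$ to at most $Cu\,r_*^{1-1/\zeta}=Cnr_*$.

In case (i), the assumption $\alpha\beta\le1$ gives $2^{k-\ell}w_k^{\alpha-1}\le w_\ell^{\alpha-1}$. The maximum is then at most
$$
\Lambda/g+w_\ell^{1+\alpha}/g^2\le C\Lambda/r_*,
$$
and $K/r_*\le n^{\kappa-\kappa_1}\,nr_*$.

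In case (ii), (3.2) bounds the maximum by $2\Lambda r_*^{1-1/\xi}$, and $Kr_*^{1-1/\xi}\le n^{\kappa-\kappa_2}\,nr_*$.

There are at most $C\Lambda$ calls. In both cases, for $\nu$ small enough, the second terms also sum to at most $Cnr_*$. $\square$

## 5. Adaptive Screen and Challenge

When $s$ is large, screening all arms before each challenge is wasteful. If $\sigma$ arms would each improve the rule, a random sample of about $K/\sigma$ candidates is likely to contain one. The ASC policy $\tilde\pi$ tries all dyadic values of $\sigma$. It abandons a search whose observed cost is much larger than the improvement sought.

An *attempt* with parameters $(T,r,\sigma)$ is a call to SC with
$$
J=\lceil K/\sigma\rceil,\qquad u=\Lambda,\qquad g=r/\sigma.
$$
Its candidates are drawn uniformly with replacement. Its depth is the largest $\ell$ such that $H_\ell\le2T/\sigma$, where
$$
H_k=w_k^{-2}\max\big\{2^{kd},\ J\min(2^{kd},w_k/g)\big\}.
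$$
This sequence is increasing, and $H_0=J\le2T/\sigma$ when $\sigma\le K\le T$.

Step 3 is played only if the highest score is at least $\Lambda g$. The attempt is *interrupted* if the running sum of all its values $D_t$ falls below $-\Lambda^7Tg$. It *succeeds* if step 3 is played to its end. Otherwise the rule is unchanged.

> **Policy 3. Adaptive Screen and Challenge (ASC)**
>
> Start with $\varphi\equiv1$. For each *epoch* $T=K,2K,4K,\ldots\le n$, and within it for each $r=1,\frac12,\frac14,\ldots\ge\frac1n$, perform the following *pass*.
>
> 1. Set $\omega=0$.
> 2. Perform a *descent*: go through the powers of two $1\le\sigma\le\min(K,Tr^2)$ in decreasing order, making $\Lambda$ attempts $(T,r,\sigma)$ for each. At the first success, add $1/\sigma$ to $\omega$ and end the descent.
> 3. If the descent had a success and $\omega<\Lambda^2$, return to step 2.
>
> After the last epoch, follow $\varphi$.

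The policy uses only $n,K,d,\beta$ and $L$.

**Theorem 5.1.** *For every machine in $\mathcal M^K$,*
$$
R_n(\tilde\pi)\le C(\log n)^{10}\min_{1\le s\le K}\big\{nA_s+n\rho_n(s)+\sqrt{sn}\big\}.
$$
*If $\alpha$ is known, a variant of the policy satisfies the same bound without the term $\sqrt{sn}$.*

When $2\alpha\beta\le d$, and in particular whenever $d\ge2$, we have $\zeta\le1/2$ and the term $\sqrt{sn}$ is redundant. The choice $s=K$ then recovers (1.1) up to logarithmic factors. We have not tried to optimize the power of the logarithm.

*Proof. First part: one attempt.* Take $\theta=1$ in Proposition 3.2. By (3.2), $\tau_k\le C\Lambda^3H_k$, so
$$
\mathbb EN\le C\Lambda^4T/\sigma. \tag{5.1}
$$

Write $\rho=\rho_T(\sigma)$, and suppose that $r\ge\rho$. By (1.2), $\rho^{1-1/\zeta}\le\rho T/\sigma$. Moreover, either $\rho=(K/T)^\zeta$ or $\rho\ge\sigma(K/(\sigma T))^\xi$. Since $g\ge\rho/\sigma$, in both cases
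$$
\min(\rho^{1-1/\zeta},\,g^{1-1/\xi})\le\rho T/K.
$$
If $w_k^{1+\alpha}\ge\rho$, then $2^{kd}w_k^{\alpha-1}\le\rho^{1-1/\zeta}$. Together with (3.2) and $J\le2K/\sigma$, these inequalities give
$$
H_kw_k^{1+\alpha}\le2\rho T/\sigma. \tag{5.2}
$$
In particular, every level with $w_k^{1+\alpha}\ge\rho$ has $H_k\le2T/\sigma$, and so is at most $\ell$. For the other levels $k\le\ell$, (5.2) follows from $H_k\le2T/\sigma$. Proposition 3.2 now yields
$$
\mathbb EF\le C\Lambda^4\frac T\sigma\big(\mathcal E+\rho_T(\sigma)\big)\qquad\text{if }r\ge\rho_T(\sigma). \tag{5.3}
$$

For smaller $r$ we rely on the interruption. In a duel round, the conditional expected regret is $\Delta_\varphi(X_t)$ minus half the conditional mean of $D_t$. The sum of the $D_t$ never falls below $-\Lambda^7Tg-2$, and $Tg\ge\sqrt{T/\sigma}\ge1$. By optional stopping, the expected regret of the attempt is at most $\mathcal E\,\mathbb EN+C\Lambda^7Tg$.

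Combining the two cases, every attempt has conditional expected regret at most
$$
C\frac T\sigma\Big(\Lambda^4\mathcal E+\Lambda^7\min\{r,\rho_T(\sigma)\}\Big). \tag{5.4}
$$

*Second part: the risk after an epoch.* We apply Proposition 3.1(ii) to each attempt, completing it on auxiliary data if it stops early. Call its exceptional event a *fault*. A second kind of fault is defined below. Until the first fault, the risk never increases, and each success decreases it by at least $c\Lambda r/\sigma$.

Until the first fault, the rule is also $k$-regular for every $k$. Indeed, suppose that a challenge overwrites part, but not all, of a separated bin $B$. Then $B$ was burst after an accurate duel, so $|\mu_B|\le3\varepsilon_B$. If the challenger were good and the current arms bad, or conversely, we would have $|\mu_B|>4\varepsilon_B$. So they are of the same type, and regularity is preserved.

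Fix $s$, and put
$$
b_T=\max\{A_s,\ \rho_T(s),\ \sqrt{s/T}\}\in[1/n,1].
$$
We claim that there is a constant $C_1\ge1$ such that, in the absence of faults,
$$
\mathcal E\le C_1\Lambda^2b_T\quad\text{at the end of epoch }T. \tag{5.5}
$$
We argue by induction. Since $b_K=1$ and $b_{T/2}\le2b_T$, we may assume that $\mathcal E\le2C_1\Lambda^2b_T$ throughout the epoch.

Consider the pass with $b_T\le r<2b_T$. It cannot reach $\omega\ge\Lambda^2$, because the risk would then have decreased by $c\Lambda^3r$, which is impossible for large $n$. It therefore ends with an unsuccessful descent.

Let $\ell^*$ be the largest level with $w_{\ell^*}^{1+\alpha}\ge r$. Every dyadic $\sigma\le s$ is allowed in this pass and satisfies $\rho_T(\sigma)\le r$. By the first part, its attempts have depth at least $\ell^*$. At the start of a descent, order the numbers $a_i(\ell^*)$ as $a_{(1)}\ge\dots\ge a_{(K)}$. Suppose that
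$$
a_{(\sigma)}\ge C_2\Lambda r/\sigma\quad\text{for some dyadic }\sigma\le s. \tag{5.6}
$$
An attempt with this $\sigma$ draws one of the first $\sigma$ arms with probability at least $1-1/e$. If $C_2$ is large enough, (3.4) gives that arm a score of at least $\Lambda g$. The choice of $C_2$ does not depend on $C_1$.

Such an attempt is unlikely to be interrupted. The running sum of the $D_t$ is at least $M_t-F$, where $M_t$ is the martingale obtained by centering them given $X_t$ and the past. By (5.3) and (5.1),
$$
\mathbb EF\le CC_1\Lambda^6Tg,\qquad \mathbb EM_N^2\le4\,\mathbb EN\le C\Lambda^4(Tg)^2.
$$
Markov's and Doob's inequalities bound the probability of interruption by $CC_1/\Lambda$. For large $n$, each of these attempts thus succeeds with conditional probability at least $1/2$.

Consequently, a descent of this pass that starts under (5.6) is unsuccessful with probability at most $2^{-\Lambda}$. We call this event a fault as well.

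Without faults, (5.6) is false at the end of the pass. Hence
$$
\sum_{j\le s}a_{(j)}\le\sum_{\text{dyadic }\sigma\le s}\sigma\,a_{(\sigma)}\le C_2\Lambda^2r.
$$
Lemma 2.2 gives $\mathcal E\le C\Lambda^2b_T$, with $C$ independent of $C_1$. This proves (5.5).

*Third part: the regret.* The program contains at most $Cn\Lambda^6$ attempts. A fault therefore occurs with probability at most $1/n$, and this event contributes at most one to $R_n$. It remains to sum (5.4) over the attempts begun before the first fault, and to add the cost of the final rule.

Fix a pass, and let $\mathcal E^\circ\le2C_1\Lambda^2b_T$ be the risk at its start. A descent that succeeds at $\sigma$ contributes at most
$$
C\frac T\sigma(\Lambda^5\mathcal E^\circ+\Lambda^8r).
$$
The successes $\sigma_1,\sigma_2,\dots$ obtained in this pass before the first fault satisfy
$$
\sum_j\frac1{\sigma_j}\le\Lambda^2+1,\qquad c\Lambda r\sum_j\frac1{\sigma_j}\le\mathcal E^\circ.
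$$
Their descents thus contribute at most $C\Lambda^7T\mathcal E^\circ$.

There is at most one further descent to count, which is either unsuccessful or contains the first fault. By (2.1), $\sum_\sigma\rho_T(\sigma)/\sigma\le C\rho_T(1)$. That descent therefore contributes at most $CT(\Lambda^5\mathcal E^\circ+\Lambda^8\rho_T(1))$.

A pass thus contributes at most $C\Lambda^9Tb_T$, and an epoch at most $C\Lambda^{10}Tb_T$. Since $b_T\le(n/T)^\xi b_n$ with $\xi<1$, the epochs sum to at most $C\Lambda^{10}nb_n$. By (5.5), the final rule costs at most $C\Lambda^2nb_n$. As $s$ was arbitrary, the first assertion follows.

If $\alpha$ is known, replace the restriction $\sigma\le Tr^2$ by $\rho_T(\sigma)\le r$, and never interrupt. Then (5.3) applies to every attempt, and the same proof works with $b_T=\max\{A_s,\rho_T(s)\}$. $\square$

## 6. Lower bounds

Put $c_1=\min(L/2,1/8)$. In this section we assume that the margin constant satisfies $C_0\ge4dc_1^{-\alpha}$.

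**Theorem 6.1.** *For all $2\le s\le K\le n$, we have $\mathcal R(n,K,s)\ge c\,n\rho_n(s)$.*

**Theorem 6.2.** *Let $\alpha\beta<d$ and $\kappa>\max(0,\kappa_1)$. There is $c_\kappa>0$ such that, for all large $n$, all $K\ge n^\kappa$ and all $s\ge1$,*
$$
\mathcal R(n,K,s)\ge c_\kappa\,n^{1-\zeta}(\log n)^\zeta .
$$

Together with Theorems 4.1 and 5.1, these results prove the rate (1.2) and the three regimes (1.3). If $\alpha\beta=d$, then $\kappa_2=0$ and only the last regime is present.

The exponent $\xi$ has a simple origin. Testing every arm in every difficult bin to accuracy $w$ costs $Kw^{\alpha-1-\gamma}$. Overlooking one bump of height $w$ for each of $s$ arms costs $snw^{1+\gamma}$. These two costs are equal at the value $sn(K/(sn))^\xi$.

When $2\alpha\beta<d$, the logarithm in Theorem 6.2 is a true price of partial information. If all rewards were revealed, one could simulate ABSE on each set of $s$ arms and aggregate the copies by exponential weights. Aggregating $M$ experts costs $O(\sqrt{n\log M})$ [4, Theorem 2.2]. For fixed $s\ge2$, (1.1) would then give regret $O(n^{1-\zeta})$ for every $K\le n$.

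Both proofs use uniform covariates and Bernoulli rewards. Fix a level $k$, and write $w=w_k$ and $M=2^{kd}$. For each bin of this level, let
$$
\psi_B(x)=c_1\operatorname{dist}(x,\mathbb R^d\setminus B)^\beta .
$$
Then $\psi_B\le w/8$, and $h:=\int\psi_B$ is a constant multiple of $w/M$. Any sum of these bumps with coefficients in $\{0,1,2\}$ satisfies the smoothness condition. Since $\alpha\le1/\beta$,
$$
P_X\{0<\psi_B\le\delta\}\le\frac1M\min\Big\{1,\ 2d\Big(\frac\delta{c_1w}\Big)^{1/\beta}\Big\}\le\frac{2d}M\Big(\frac\delta{c_1w}\Big)^\alpha .
$$
Thus the margin condition holds if the smallest positive gap equals $\psi_B$ on at most $2Mw^\alpha$ bins and all arms tie elsewhere.

For a given policy, define
$$
N_{i,B}=\sum_{t\le n}\int\psi_B(x)\mathbf 1\{\pi_t(x)=i\}\,dx,\qquad\text{so that }\sum_iN_{i,B}=nh.
$$
We use the bound $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$, valid for $0\le x\le1/4$.

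*Proof of Theorem 6.1.* Let $m=\lceil Mw^\alpha\rceil$. Choose integers $1\le a\le K-1$ and $1\le b\le m$ with $\min(a,b)\le s-1$. Form $b$ disjoint groups of $m'=\lfloor m/b\rfloor$ bins.

Start with all means equal to $1/2$, and add $\psi_B$ to arm 1 on every bin of every group. Then treat the groups independently. With probability $1/2$, leave the group unchanged. Otherwise, choose uniformly an arm $i\in\{2,\dots,a+1\}$ and a bin $B$ of the group, and add $2\psi_B$ to arm $i$. Every resulting machine belongs to $\mathcal M^K_s$.

Fix a group and condition on the choices in the other groups. Let $\mathbb P_0$ and $\mathbb P_{i,B}$ be the laws of the game in the two cases. Under $\mathbb P_0$, the regret in the group is at least $\sum_{i,B}\mathbb E_0N_{i,B}$, where the sum runs over the $am'$ possible pairs. Under $\mathbb P_{i,B}$, it is at least $nh-\mathbb E_{i,B}N_{i,B}$. The chain rule gives
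$$
\mathrm{KL}(\mathbb P_0,\mathbb P_{i,B})\le2w\,\mathbb E_0N_{i,B}.
$$

Suppose that the regret in the group under $\mathbb P_0$ is below $\min\{nh/4,\ am'/(16w)\}$. Then the average of $\mathbb E_0N_{i,B}$ over the pairs is at most $\min\{nh/4,\ 1/(16w)\}$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_{i,B}$ is at most $1/4$. The average regret in the group under $\mathbb P_{i,B}$ is then at least $nh/2$.

In either case, the Bayes regret in the group is at least $c\min(nh,am'/w)$. Summing over the groups gives
$$
\mathcal R(n,K,s)\ge c\min\{bnw^{1+\gamma},\ aw^{\alpha-1-\gamma}\}.
$$

First take $a=s-1$ and $b=m$, with $w$ within a factor two of $(s/n)^{1/(2+\gamma)}$. This gives the bound $cn(s/n)^\zeta$.

Next take $a=K-1$ and $b=\min(s-1,m)$. This gives
$$
c\min\{snw^{1+\gamma},\ nw^{1+\alpha},\ Kw^{\alpha-1-\gamma}\}.
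$$
Choose $w$ within a factor two of
$$
\max\Big\{(K/n)^{1/(2+\gamma)},\ (K/(sn))^{1/(2+2\gamma-\alpha)}\Big\}.
$$
Up to constants, the third term is then the smallest, and it equals $n\min\{(K/n)^\zeta,\ s(K/(sn))^\xi\}$. The larger of our two bounds is of order $n\rho_n(s)$. $\square$

*Proof of Theorem 6.2.* Fix a small $\nu>0$, and let $k$ be the smallest level with $n\int\psi_B^2\le\nu\log n$. Then $w$ is of order $(\log n/n)^{1/(2+\gamma)}$. Put $v=w^\alpha$, which is at most $1/2$ for large $n$.

Choose an arm uniformly, and select each bin independently with probability $v$. Add $\psi_B$ to the chosen arm on every selected bin, and leave all other means at $1/2$. This machine belongs to $\mathcal M^K_1$ unless more than $2vM$ bins are selected. That event has probability at most $e^{-vM/3}=o(1/n)$, because $\alpha\beta<d$. Its contribution to the Bayes regret is therefore $o(1)$.

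Let $\mathbb P_0$ be the law of the game when all means are $1/2$. Let $\mathcal L_{i,B}(t)$ be the likelihood ratio, up to time $t$, of the machine with a single bump $\psi_B$ on arm $i$. Under $\mathbb P_0$, it is a martingale of mean one. Its increment at time $t$ has conditional variance
$$
4\,\mathcal L_{i,B}(t-1)^2\int\psi_B^2\,\mathbf 1\{\pi_t=i\}.
$$
Put $U_t=\sum_i\mathbb E_0(\mathcal L_{i,B}(t)-1)^2$. Since $\max_i\mathcal L_{i,B}^2\le2+2\sum_i(\mathcal L_{i,B}-1)^2$, we get
$$
U_t-U_{t-1}\le8(1+U_{t-1})\int\psi_B^2,\qquad\text{and hence}\qquad U_n\le n^{8\nu}.
$$

Let $\mathbb Q_{i,B}$ be the law of the game given that arm $i$ is chosen and bin $B$ is selected. Its density with respect to $\mathbb P_0$ is
$$
\mathcal L_{i,B}(n)\prod_{B'\ne B}\big[1+v(\mathcal L_{i,B'}(n)-1)\big].
$$
Take logarithms. Apply the chain rule to the first factor, and the inequality $-\log(1+x)\le-x+x^2$, valid for $x\ge-1/2$, to the others. This gives
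$$
\frac1K\sum_i\mathrm{KL}(\mathbb P_0,\mathbb Q_{i,B})\le\frac{4\nu\log n+v^2Mn^{8\nu}}K .
$$
Since $v^2M=n^{\kappa_1+o(1)}$, the right-hand side tends to zero if $\nu$ is small enough. By Pinsker's inequality and $\sum_iN_{i,B}=nh$, the Bayes regret is
$$
\frac vK\sum_{i,B}\mathbb E_{\mathbb Q_{i,B}}[nh-N_{i,B}]\ge vMnh\Big(1-\frac1K-o(1)\Big)\ge c\,nw^{1+\alpha}.
$$
This is the claimed bound. $\square$

The results leave open the exact logarithmic factors for growing $s$, at $\kappa=\kappa_1$, and for $\kappa\ge\kappa_2$. They also leave open whether the term $\sqrt{sn}$ in Theorem 5.1 is needed when $d=1$, $\alpha\beta>1/2$ and $\alpha$ is unknown.

## Appendix: Technical lemma

**Lemma A.1.** (i) *If $Q_1,\dots,Q_M$ are binomial variables with mean at most $q$, not necessarily independent, then $\mathbb E\max_jQ_j\le(\log M+qe^\theta)/\theta$ for every $\theta>0$.*

(ii) *The expected time until every bin of level $k$ has been visited $m\ge1$ times is at most $C2^{kd}(m+k)$.*

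*Proof.* For (i), Jensen's inequality gives
$$
\exp\big(\theta\,\mathbb E\max_jQ_j\big)\le\sum_j\mathbb Ee^{\theta Q_j}\le M\exp(qe^\theta).
$$
For (ii), let $p=\underline c\,2^{-kd}$. For $t\ge2m/p$, Chernoff's bound and a union bound show that the waiting time exceeds $t$ with probability at most $\min(1,2^{kd}e^{-tp/8})$. Summing over $t$ gives the result. $\square$
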